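# Hiding the noise level: one-step sampling and the optimal corruption process for diffusion language models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Masked, uniform, and Gaussian diffusion language models can all need $\widetilde\Omega(\sqrt d)$ forward passes to generate $d$ tokens, because the sampler must search for a narrow critical window of noise levels. We determine how many passes are needed when the corruption process may be chosen freely, provided it is fixed before the data distribution. For a fixed alphabet and sampling error, we prove the following.

- **One forward pass suffices for every distribution.** Embed the sequence with an error-correcting code, apply Gaussian or uniform diffusion, and withhold the noise level from the denoiser. One evaluation at pure noise, followed by rounding, produces a sample. Inverse-polynomial denoising error is tolerated.
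- **No corruption process does better.** At mean squared denoising error $\eta\le c/d$, the optimal number of passes over all corruption processes, encodings, and samplers is $\Theta(1+d^2\eta)$. It is attained in one parallel round.
- **Both ingredients are necessary, and masking cannot match them.** Time-conditioned Gaussian diffusion and masked diffusion need $\widetilde\Omega(\sqrt d)$ passes under every deterministic encoding of polynomial size and precision. With a tokenwise embedding, Gaussian diffusion needs as many even if the noise level is withheld.

## 1 Introduction

A diffusion language model is trained to recover a sequence from a corrupted copy, and it generates by calling the trained network repeatedly. Chen and Wang [CW26] showed that the number of calls depends on the corruption. On random codebooks of unknown rate in $\{\pm1\}^d$, uniform and Gaussian diffusion need $\widetilde\Theta(\sqrt d)$ calls, and masked diffusion needs $\widetilde\Omega(d)$.

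Their explanation builds on Xun and Price [XP26]. An approximate denoiser need only be informative inside a *critical window* of noise levels. The sampler must find this window, and masking makes it narrower. For Gaussian diffusion, $\widetilde O(\sqrt d)$ calls have since been shown to suffice for general distributions [CCC+26, WZ26].

These results compare three corruption processes, but do not say how good a corruption process can be. Chen and Wang single out the search for a better one as a central question, and they leave open the effect of encodings richer than one-hot. We ask:

> *What is the smallest number of forward passes that any corruption process permits, and which process attains it?*

**Framework: denoiser queries.** We extend the oracle model of [XP26, CW26] to arbitrary corruptions. A *scheme* is a family of channels, each with a regression target of norm at most one. It is chosen without knowledge of the data distribution $q$ on $\Sigma^d$. A query names a channel and an input, and returns an estimate of the posterior mean of the target. The only promise is that each estimate has mean squared error at most $\eta$ on corrupted samples from $q$. For the usual token marginals, $\eta$ is the squared error per token. We write $n=d\log|\Sigma|$.

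As in those works, we count queries. We make no claim about the cost of learning or evaluating a denoiser.

### 1.1 Result 1: One forward pass suffices

**Theorem 1.1** (Informal, see Theorem 3.1). *For constant $\epsilon$, there is an embedding $\phi$ of $\Sigma^d$ into the unit sphere in dimension $O(n^3)$ with the following property. Let $q$ be any distribution, and let $\widehat m$ estimate $\mathbb E[\phi(X)\mid Y]$ with mean squared error at most $c_\epsilon/n^2$, where*
$$Y=\sqrt\gamma\,\phi(X)+G,\qquad X\sim q,\quad \gamma\sim\mathrm{Unif}[0,\Theta(n)],\quad G\sim N(0,I).$$
*Then evaluating $\widehat m$ once at pure Gaussian noise, and rounding to a codeword, samples from $q$ to total variation error $\epsilon$.*

The same holds for uniform diffusion on a binary code of polynomial length (Corollary 3.5). With an explicit code, the rounding takes polynomial time (Proposition 3.4). The denoiser is trained by ordinary least squares, with no distillation.

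The denoiser is *blind*: it is not told the signal-to-noise ratio $\gamma$. Heuristically, a sequence $x$ becomes identifiable near $\gamma=2\log(1/q(x))$, and a time-conditioned denoiser must be queried near that value. A blind denoiser averages over $\gamma$. If its input does not reveal $\gamma$, one query therefore sees every critical window, each with weight about $1/n$.

The proof rests on an identification. When $\gamma$ is uniform, the reciprocal of a codeword's likelihood at pure noise is, up to a known factor, an exponential random variable. Posterior inference thus carries out the Gumbel-max trick. The winner has posterior weight $\Omega(1/n)$, so it can be read from the posterior mean when the codewords are nearly orthogonal.

### 1.2 Result 2: The optimum over all corruption processes

**Theorem 1.2** (Informal, see Theorems 4.1 and 4.2). *Fix $\epsilon\le1/3$ and let $\eta\le c_\epsilon/n$. The least number of queries with which any scheme can sample every distribution to error $\epsilon$ is $\Theta(1+n^2\eta)$. Blind Gaussian diffusion on a code attains it with nonadaptive queries.*

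In our normalization, the bounds of [CCC+26, WZ26] for ordinary Gaussian diffusion on the hypercube read $\widetilde\Theta(\sqrt d+d^2\eta)$. Theorem 1.2 shows that a better corruption removes the first term entirely, and that no corruption improves the second.

### 1.3 Result 3: Separations under every encoding

**Theorem 1.3** (Informal, see Theorem 5.1). *Consider deterministic encodings of polynomial size and precision, and a sufficiently small inverse-polynomial $\eta$. The number of queries needed to sample every distribution is as follows.*

| | Masked | Gaussian, time-conditioned | Gaussian, blind |
|---|---|---|---|
| Best tokenwise encoding | $\widetilde\Omega(\sqrt d)$ | $\widetilde\Omega(\sqrt d)$ | $\widetilde\Omega(\sqrt d)$ |
| Best encoding | $\widetilde\Omega(\sqrt d)$ | $\widetilde\Omega(\sqrt d)$ | $\mathbf 1$ |

The time-conditioned bound holds in every embedding dimension, so the larger output of our denoiser does not explain Theorem 1.1. We also show that a blind Gaussian denoiser needs dimension $\widetilde\Omega(n^2)$ to sample in $O(1)$ queries.

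The table gives a new reason why masking is less parallel than the other two paradigms. Their noise level can be hidden, whereas a masked sequence always displays its own.

### 1.4 Related work

**Query complexity.** Our lower bounds use the random codebooks and the coupling argument of [XP26, CW26], together with soft covering [HV93]. The instance behind Theorem 1.2 mixes codebooks of many sizes and cuts off likelihood ratios. This construction is due to [CCC+26, WZ26] for the Gaussian channel. We add a reference answer that works for every channel. The main new step in Theorem 1.3 is to find, inside an arbitrary encoding, a large set of sequences whose critical windows coincide. Concentration of the information density for general codes was studied in [PV14].

**Blind and one-step denoisers.** Earlier work shows that noise conditioning can often be dropped [SJZH25], and explains this by showing that the input reveals the noise level [KPCS26]. We use the opposite regime. Park et al. [PKD+26] evaluate a pretrained denoiser at pure noise and obtain good samples only after distributional post-training. Theorem 1.1 gives a setting in which denoising alone provably suffices.

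**Sketching.** Sampling by random perturbation is the basis of perturb-and-MAP [PY11]. Our sampler is closest to streaming $\ell_1$-samplers, which divide a vector by uniform or exponential variables and recover its largest entry from a sketch [AKO11, JW18]. Reading entries through an incoherent matrix is also standard [NNW14]. Our observation is that a blind denoiser performs both the scaling and the sketching, and that its training loss controls its error at pure noise.

### Organization

Section 2 defines the model. Sections 3, 4, and 5 prove Results 1, 2, and 3.

## 2 Preliminaries

Let $\mathcal X=\Sigma^d$ and $n=\log|\mathcal X|$. Logarithms are natural, $c$ and $C$ are positive absolute constants, and $\Phi$ is the standard normal distribution function. The lower bounds assume that $n$ exceeds an absolute constant, and they hold for any finite set $\mathcal X$.

### 2.1 Schemes and oracles

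**Definition 2.1.** A *task* consists of a channel from $\mathcal X$ to a measurable space, with densities $K(y\mid x)$, and a Euclidean target $\psi(x,y)$ with $\|\psi\|\le1$. For a distribution $q$ on $\mathcal X$, set
$$K_q(y)=\sum_xq(x)K(y\mid x),\qquad m^q(y)=\frac{1}{K_q(y)}\sum_xq(x)K(y\mid x)\psi(x,y),$$
with $m^q(y)=0$ if $K_q(y)=0$. A *scheme* is a family of tasks $(K_t,\psi_t)_{t\in\mathcal T}$ that does not depend on $q$.

This covers randomized encodings and auxiliary prediction heads. If the network regresses on a random vector $\Psi$ produced during corruption, take $\psi(x,y)=\mathbb E[\Psi\mid X=x,Y=y]$.

**Definition 2.2.** An oracle $(\widehat m_t)$ is *$\eta$-accurate* for $q$ if
$$\mathbb E_{Y\sim K_{t,q}}\|\widehat m_t(Y)-m^q_t(Y)\|^2\le\eta\qquad\text{for every }t.$$
A query $(t,y)$ returns $\widehat m_t(y)$. An adaptive randomized sampler is *$(\eta,\epsilon)$-correct* if its output law $\widehat q$ satisfies $\mathsf{TV}(\widehat q,q)\le\epsilon$ for every $q$ and every oracle that is $\eta$-accurate for $q$.

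### 2.2 Gaussian and masked diffusion over an encoding

An *embedding* is a map $\phi$ from $\mathcal X$ to the unit ball of $\mathbb R^D$. It is:

- *$\Delta$-separated*, for $\Delta\ge1$, if distinct sequences have images at distance at least $1/\Delta$;
- *$\beta$-incoherent* if its values are unit vectors with $|\langle\phi(x),\phi(x')\rangle|\le\beta$ for $x\ne x'$;
- *tokenwise* if $\phi(x)=(\phi_1(x_1),\dots,\phi_d(x_d))$.

By Hoeffding's inequality and a union bound, there is a $\beta$-incoherent embedding with $D=\lceil4n/\beta^2\rceil$ and entries $\pm D^{-1/2}$.

*Time-conditioned Gaussian diffusion* has one task for each $\lambda\ge0$, with channel $Y=\lambda\phi(X)+G$ and target $\phi(X)$. By Tweedie's formula, this is the score oracle up to rescaling. A *blind Gaussian task* instead draws $\lambda$ from a fixed law inside the channel and outputs only $Y$.

*Masked diffusion* over an encoding $\mathsf{enc}:\mathcal X\to[S]^D$ has one task for each $k\in\{0,\dots,D\}$. It reveals a uniformly random set of $k$ coordinates of $\mathsf{enc}(X)$. The target is the one-hot vector of $\mathsf{enc}(X)$ divided by $\sqrt D$. Since the input shows $k$, hiding $k$ changes nothing.

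### 2.3 Probabilistic tools

**Fact 2.3** (Normal comparison, [LLR83, Theorem 4.2.1]). *Let $(g_i)$ be jointly Gaussian standard normals whose pairwise correlations have magnitude at most $\beta\le1/2$. For all real $u_i$,*
$$\Big|\Pr[g_i\le u_i\ \forall i]-\prod_i\Phi(u_i)\Big|\le\beta\Big(\sum_ie^{-u_i^2/(2+2\beta)}\Big)^2.$$

**Fact 2.4** (Maurey–Pisier, [Pis86, Theorem 2.2]). *For smooth Lipschitz $f$, standard Gaussian $G$, and $p\ge2$, we have $\|f(G)-\mathbb Ef(G)\|_{L^p}\le C\sqrt p\,\big\|\,\|\nabla f(G)\|\,\big\|_{L^p}$.*

**Fact 2.5** ([Wu00, Proposition 3.1]). *Let $\omega$ have independent $\mathrm{Poi}(\tau)$ entries, and write $\nabla_if(\omega)=f(\omega+e_i)-f(\omega)$. If $|\nabla_if|\le b$ and $\tau\sum_i(\nabla_if)^2\le v$ everywhere, then*
$$\Pr[|f-\mathbb Ef|>u]\le2\exp\Big(-\frac u{2b}\log\Big(1+\frac{bu}v\Big)\Big).$$

## 3 Blind diffusion can sample in one forward pass

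Fix $\epsilon\in(0,1)$ and set
$$s=\epsilon/10,\qquad L=\log(1/s),\qquad \kappa=\frac{s}{2L},\qquad\Gamma=8(n+L).$$
Note that $\Gamma e^n\le e^{\Gamma/4}$ and $e^{-\Gamma/4}\le s$.

**Theorem 3.1.** *Let $\phi$ be $\beta$-incoherent, and consider the blind Gaussian task with $\lambda^2\sim\mathrm{Unif}[0,\Gamma]$. If $\beta+\sqrt\eta\le c\epsilon^3/\Gamma$, there is an $(\eta,\epsilon)$-correct sampler that makes one query.*

Section 3.1 identifies the likelihood with an exponential clock. Section 3.2 analyzes a race between weakly correlated clocks, and Section 3.3 gives the sampler. Section 3.4 treats efficient rounding and other noise processes.

### 3.1 The likelihood is an exponential clock

The density of $Y$ given $X=x$, relative to $N(0,I)$, is $F(\langle\phi(x),y\rangle)$, where
$$F(g)=\frac1\Gamma\int_0^\Gamma e^{\sqrt\gamma g-\gamma/2}\,d\gamma=\frac2\Gamma\int_0^{\sqrt\Gamma}\lambda e^{\lambda g-\lambda^2/2}\,d\lambda .$$
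Let $T(g)=-\log\Phi(g)$. If $g$ is standard normal, then $T(g)$ is exponential with mean one.

**Lemma 3.2.** *For all $g\le\sqrt\Gamma$, we have $c\le\Gamma F(g)T(g)\le C$.*

*Proof.* For $|g|\le1$, both $\Gamma F(g)$ and $T(g)$ are of constant order.

For $1\le g\le\sqrt\Gamma$, write $\Gamma F(g)=2e^{g^2/2}\int_0^{\sqrt\Gamma}\lambda e^{-(\lambda-g)^2/2}d\lambda$. The integral is at most $Cg$, and the interval $[g-\frac12,g]$ contributes at least $cg$. Also $T(g)\asymp1-\Phi(g)\asymp e^{-g^2/2}/g$.

For $g\le-1$, we have $\Gamma F(g)\le2\int_0^\infty\lambda e^{\lambda g}d\lambda=2/g^2$, and the interval $[0,1/|g|]$ contributes at least $c/g^2$. Also $T(g)\asymp g^2$. ∎

### 3.2 A race between weakly correlated clocks

**Lemma 3.3.** *Let $(g_i)_{i\in\mathcal I}$ be jointly Gaussian standard normals with pairwise correlations of magnitude at most $\beta\le1/\Gamma$, where $|\mathcal I|\le e^{\Gamma/4}$. Let $\nu$ be a distribution on $\mathcal I$. Put $R_i=\nu_i/T(g_i)$ and $R_A=\max_{i\in A}R_i$, with $R_\varnothing=0$. For every $A\subseteq\mathcal I$, the event*
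$$\frac1{2L}\le R_A\le\frac1s\qquad\text{and}\qquad R_{A^c}\le(1-\kappa)R_A \tag{1}$$
*has probability at least $\nu(A)-4s-C\beta\Gamma L^3/s$.*

*Proof.* Discard the indices with $\nu_i=0$, and let $\tau_A=1/R_A$. For $2\le j\le\lceil L/s\rceil$, consider the disjoint events
$$E_j=\{(j-1)s<\tau_A\le js,\quad \tau_{A^c}>(j+1)s\}.$$
Since $(j+1)s\le2L$, each of them implies (1).

Suppose first that the $g_i$ are independent, and put $a=\nu(A)$. Then $\tau_A$ and $\tau_{A^c}$ are independent exponentials of rates $a$ and $1-a$. Hence
$$\sum_j\Pr[E_j]\ge e^{-2s}\int_s^Lae^{-t}\,dt\ge a-4s .$$

In general, $\Pr[E_j]$ is a difference of two probabilities of the form $\Pr[\tau_A>t,\ \tau_{A^c}>t']$ with $0<t,t'\le2L$. Each equals $\Pr[g_i<u_i\ \forall i]$, where $\Phi(u_i)$ is $e^{-t\nu_i}$ or $e^{-t'\nu_i}$. In particular, $1-\Phi(u_i)\le2L\nu_i$.

We bound the sum in Fact 2.3. The indices with $|u_i|\ge\sqrt\Gamma$ contribute at most $|\mathcal I|e^{-\Gamma/4}\le1$. For the others, $\beta u_i^2\le1$, so
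$$e^{-u_i^2/(2+2\beta)}\le2e^{-u_i^2/2}\le C\sqrt\Gamma\,(1-\Phi(u_i))\le CL\sqrt\Gamma\,\nu_i .$$
Thus $\Pr[E_j]$ is within $C\beta\Gamma L^2$ of its value in the independent case. Sum over $j$. ∎

### 3.3 The sampler

Let $h=1/(\Gamma FT)$. By Lemma 3.2, $h$ lies between two positive constants on $(-\infty,\sqrt\Gamma]$.

1. Draw $G\sim N(0,I_D)$ and query $V=\widehat m(G)$.
2. With $g_x=\langle\phi(x),G\rangle$, output a maximizer $\widehat X$ of $h(g_x)\langle\phi(x),V\rangle$ over $x\in\mathcal X$.

*Proof of Theorem 3.1.* Let $Z=\sum_xq(x)F(g_x)$. As a function of $G$, this is the density of a corrupted sample relative to $N(0,I)$. So $\mathbb EZ=1$, and by Cauchy–Schwarz,
$$\mathbb E\big[Z\,\|V-m^q(G)\|\big]\le\sqrt\eta. \tag{2}$$
This is the only property of $V$ that we use.

The posterior at $G$ is $\pi_x=q(x)F(g_x)/Z$, and $m^q(G)=\sum_x\pi_x\phi(x)$. Incoherence gives
$$|\langle\phi(x),V\rangle-\pi_x|\le\beta+\|V-m^q(G)\|\qquad\text{for all }x.$$
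Put $R_x=q(x)/T(g_x)$, so that $R_x=\Gamma Zh(g_x)\pi_x$. Except with probability $e^{n-\Gamma/2}\le s$, every $g_x$ is at most $\sqrt\Gamma$. On this event, for all $x$,
$$\big|\Gamma Z\,h(g_x)\langle\phi(x),V\rangle-R_x\big|\le\mathcal E:=C\Gamma Z\big(\beta+\|V-m^q(G)\|\big), \tag{3}$$
where $C$ is the upper bound on $h$. By (2) and Markov's inequality, $\mathcal E<\kappa/(4L)$ except with probability $C\Gamma(\beta+\sqrt\eta)L^2/s$.

Fix $A\subseteq\mathcal X$ and apply Lemma 3.3 with $\nu=q$. On the event (1), $R_A-R_{A^c}\ge\kappa/(2L)$. If also (3) holds with $\mathcal E<\kappa/(4L)$, then every maximizer in Step 2 lies in $A$. Therefore
$$\Pr[\widehat X\in A]\ge q(A)-5s-C\Gamma(\beta+\sqrt\eta)L^3/s\ge q(A)-\epsilon,$$
where we used $L^3/s\le C/\epsilon^2$ and took $c$ small. Since $A$ was arbitrary, the total variation error is at most $\epsilon$. ∎

### 3.4 Efficient rounding and other noise processes

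Write each sequence as a string of $b=d\lceil\log_2|\Sigma|\rceil$ bits.

**Proposition 3.4.** *There is an explicit $\beta$-incoherent embedding with $D\le4b^3/\beta^2$ and entries $\pm D^{-1/2}$ for which the following holds. If $\beta+\sqrt{b\eta}\le c\epsilon^3/\Gamma$, then Theorem 3.1 remains true when Step 2 is restricted to a list computed from $V$ in $\mathrm{poly}(D)$ arithmetic operations.*

*Proof.* We use a variant of a small-bias code of [AGHP92]. Let $\mathbb F$ be a field of characteristic two with $b/\beta\le|\mathbb F|<2b/\beta$, identified with a space of bit vectors. Put $P_x(a)=\sum_{i=1}^bx_ia^{i-1}$ and
$$\phi(x)_{a,v,i}=\frac{(-1)^{v\cdot P_x(a)+x_i}}{|\mathbb F|\sqrt b},\qquad a,v\in\mathbb F,\quad i\in[b].$$
Change basis by the orthogonal Walsh–Hadamard transform in $v$. The coordinates become
$$\phi(x)_{a,z,i}=\frac{\mathbf 1[z=P_x(a)]\,(-1)^{x_i}}{\sqrt{b|\mathbb F|}}.$$
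Distinct polynomials $P_x$ agree on at most a $\beta$ fraction of $\mathbb F$, which proves incoherence.

In the new basis, list the bit string given by the signs of $(V_{a,z,i})_{i\in[b]}$ for each pair $(a,z)$, omitting strings that do not represent a sequence. Fix $x$ and take $z=P_x(a)$. For every $i$, the number $\sqrt{b|\mathbb F|}\,V_{a,z,i}$ differs from $\pi_x(-1)^{x_i}$ by at most
$$\sum_{x'\ne x}\pi_{x'}\mathbf 1[P_{x'}(a)=P_x(a)]+\sqrt{b|\mathbb F|}\,\big\|(V-m^q(G))_{a,\cdot,\cdot}\big\|.$$
The average of this quantity over $a$ is at most $\beta+\sqrt b\,\|V-m^q(G)\|$. So $x$ is listed whenever $\pi_x$ exceeds this bound.

Now repeat the proof of Theorem 3.1 with the norm in $\mathcal E$ multiplied by $\sqrt b$. On the success event, the element $x$ attaining $R_A$ has $C\Gamma Z\pi_x\ge R_A>\mathcal E$. It is therefore listed, and it beats every element of $A^c$. ∎

**Corollary 3.5.** *Let $\phi$ be $\beta$-incoherent with entries $\pm D^{-1/2}$, and suppose $\beta+\sqrt\eta\le c\epsilon^3/\Gamma$. For some $r=\mathrm{poly}(D,n,1/\epsilon)$, each task below has a one-query $(\eta,2\epsilon)$-correct sampler. In both, the time $t$ is hidden and $\gamma=rDe^{-2t}$ is uniform on $[0,\Gamma]$.*

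1. *Binary uniform diffusion, which flips each bit with probability $(1-e^{-t})/2$, applied to the string $\mathsf{enc}(X)\in\{\pm1\}^{rD}$ that repeats each sign of $\phi(X)$ exactly $r$ times. The target is $\mathsf{enc}(X)/\sqrt{rD}$.*
2. *The Ornstein–Uhlenbeck channel $Y=e^{-t}\sqrt{rD}\,\phi(X)+\sqrt{1-e^{-2t}}\,G$, with target $\phi(X)$.*

*Proof.* For the first task, let $\Pi:\mathbb R^{rD}\to\mathbb R^D$ sum each block of $r$ coordinates and divide by $\sqrt r$. This contraction maps the target to $\phi(X)$. Given $t$, the log-likelihood ratio of $y$ against the uniform law is
$$\sum_j\log\big(1+e^{-t}y_j\,\mathsf{enc}(x)_j\big)=\sqrt\gamma\,\langle\phi(x),\Pi y\rangle-\frac\gamma2+O\Big(\frac{\Gamma^{3/2}}{\sqrt{rD}}\Big).$$
The sampler draws $Y$ uniformly from the cube, jointly with a standard Gaussian $G$ that is quantile-coupled to $\Pi Y$ in each coordinate. It runs Step 2 with $V=\Pi\widehat m(Y)$. The $L^1$ Berry–Esseen theorem gives $\mathbb E\|\Pi Y-G\|\le CD/\sqrt r$.

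Let $\xi=c\epsilon^3/\Gamma$. For polynomially large $r$, with probability at least $1-\epsilon$, the blind likelihood ratio of every $x$ at $Y$ is within a factor $e^{\pm\xi}$ of $F(g_x)$. On this event, the posterior means of $\phi(X)$ in this task and in the Gaussian task differ by at most $4\xi$. The two normalizing constants differ by a factor of at most two.

For the analysis only, replace $V$ by the Gaussian posterior mean $m^q(G)$ off this event. Then (2) holds with right side $2\sqrt\eta+4\xi$, so the proof of Theorem 3.1 applies after decreasing $c$. Undoing the replacement costs $\epsilon$.

For the second task, query at $G$ itself. Given $t$, the log-likelihood ratio against $N(0,I_D)$ is $\sqrt\gamma g_x-\gamma/2+O\big(\Gamma(D+\Gamma+\|G\|^2)/(rD)\big)$. The same argument applies. ∎

## 4 The optimal corruption process uses $\Theta(1+n^2\eta)$ queries

We keep the parameters of Section 3.

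**Theorem 4.1.** *There are absolute constants $c_1,c_2>0$ such that the following holds. Let $\phi$ be $\beta$-incoherent and let $p=c_1\epsilon^4$. Consider the blind Gaussian task in which $\lambda^2\sim\mathrm{Unif}[0,\Gamma]$ with probability $p$, and $\lambda=0$ otherwise. If $1\le Q\le\Gamma$ and*
$$\beta+\sqrt{\eta/Q}\le c_2\epsilon^7/\Gamma,$$
*then there is an $(\eta,\epsilon)$-correct sampler that makes $Q$ nonadaptive queries.*

**Theorem 4.2.** *For every scheme and every $\eta\in(0,1]$, every $(\eta,1/3)$-correct sampler makes at least $\max\{1,cn^2\eta\}$ queries in the worst case.*

Taking $Q=\lceil C_\epsilon n^2\eta\rceil$ gives Theorem 1.2. We prove the upper bound in Section 4.1 and the lower bound in Sections 4.2 and 4.3.

### 4.1 Trading queries for accuracy

We run a single race across $Q$ independent inputs. The atom at $\lambda=0$ keeps the normalizing constants near one, which makes the different answers comparable.

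*Proof of Theorem 4.1.* The likelihood ratio is now $F_p=1-p+pF$. Draw independent standard Gaussians $G^1,\dots,G^Q$, and let $g^j_x=\langle\phi(x),G^j\rangle$. Output the sequence $x$ from a pair $(j,x)$ that maximizes
$$\sigma_{j,x}=\frac{\langle\phi(x),\widehat m(G^j)\rangle}{Q\,F_p(g^j_x)\,T(g^j_x)} .$$

Let $Z_j=\sum_xq(x)F(g^j_x)$ and $R_{j,x}=q(x)/(QT(g^j_x))$, and put $e_j=\|\widehat m(G^j)-m^q(G^j)\|$. A corrupted sample has density at least $1-p\ge1/2$ relative to $N(0,I)$. Hence $\mathbb Ee_j^2\le2\eta$, and $\mathbb E\max_je_j\le\sqrt{2Q\eta}$.

Except with probability $s$, all $|g_x^j|\le\sqrt\Gamma$. On that event, incoherence, the bound $F_p\ge pF$, and Lemma 3.2 give
$$\Big|\sigma_{j,x}-\frac{R_{j,x}}{1-p+pZ_j}\Big|\le\mathcal E:=\frac{C\Gamma}{pQ}\big(\beta+\max_je_j\big). \tag{4}$$
If $c_2$ is small relative to $c_1$, Markov's inequality gives $\mathcal E<\kappa/(8L)$ except with probability $s$.

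We next bound $Z_j$ at the winning query. Call $(j,x)$ a *contender* if $1/(2L)\le R_{j,x}\le1/s$ and $|g^j_x|\le\sqrt\Gamma$. This event depends only on $g^j_x$ and has probability at most $2Lq(x)/Q$. For a contender, Lemma 3.2 gives $q(x)F(g^j_x)\le CQR_{j,x}/\Gamma\le C/s$. Moreover, for $x'\ne x$ and $\rho=\langle\phi(x),\phi(x')\rangle$,
$$\mathbb E[F(g^j_{x'})\mid g^j_x]=\frac1\Gamma\int_0^\Gamma e^{\sqrt\gamma\rho g^j_x-\gamma\rho^2/2}\,d\gamma\le e^{\beta\Gamma}\le e .$$
So the sum of $Z_j$ over all contenders has expectation at most $CL/s$. Except with probability $s$, every contender has $Z_j\le CL/s^2$. For small $c_1$, this gives $pZ_j\le\kappa/4$, and also $p\le\kappa/4$.

Fix $A\subseteq\mathcal X$. Apply Lemma 3.3 to $A'=[Q]\times A$ with weights $q(x)/Q$. On (1) and the events above, the pair attaining $R_{A'}$ is a contender. By (4), its statistic is at least $(1-\kappa/4)R_{A'}-\mathcal E$. Every pair outside $A'$ has statistic at most
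$$\frac{1-\kappa}{1-\kappa/4}R_{A'}+\mathcal E\le(1-3\kappa/4)R_{A'}+\mathcal E.$$
Since $\mathcal E<\kappa R_{A'}/4$, the output lies in $A$. This happens with probability at least $q(A)-7s-C\beta\Gamma L^3/s\ge q(A)-\epsilon$. ∎

### 4.2 Coupling argument

All our lower bounds end with the following argument from [XP26, CW26].

**Lemma 4.3.** *Consider a random instance consisting of a distribution $q$, a set $\mathcal C$ with $q(\mathcal C)\ge1/2$, and an oracle $\widehat m$ that is $\eta$-accurate for $q$. Suppose that $\Pr[x\in\mathcal C]\le1/20$ for every $x$. Suppose also that a deterministic reference oracle $m^0$ satisfies $\Pr[\widehat m_t(y)\ne m^0_t(y)]\le\alpha$ for every fixed $(t,y)$. Then every $(\eta,1/3)$-correct sampler needs $Q\ge1/(10\alpha)$ queries.*

*Proof.* Run the sampler against both oracles with the same internal randomness. The queries and output of the run against $m^0$ are independent of the instance. The two runs coincide unless one of these queries is answered differently. Hence $\mathbb E\,\widehat q(\mathcal C)\le Q\alpha+1/20$. Correctness requires $\widehat q(\mathcal C)\ge1/6$. ∎

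### 4.3 Adversarial oracle construction for an arbitrary channel

*Proof of Theorem 4.2.* One query is needed to sample correctly from two different point masses. So we may assume $\eta\ge n^{-2}$.

Let $\mu$ be uniform on $\mathcal X$, and let $N=\lfloor n/4\rfloor$. For $k=1,\dots,N$, draw a list $\mathcal C_k$ of $M_k=2^{N+k}$ independent points from $\mu$. Let $\mathcal C$ be the union of the lists, and set
$$q=\frac12\mu+\frac12\sum_{k=1}^N\frac1{NM_k}\sum_{z\in\mathcal C_k}\delta_z .$$
Then $q(\mathcal C)\ge1/2$ and $\Pr[x\in\mathcal C]\le2^{2N+1}e^{-n}\le1/20$.

**The oracle.** Fix a task and an input $y$. If $K_\mu(y)=0$, all oracles return zero. Otherwise let $\ell(x)=K(y\mid x)/K_\mu(y)$, so that $\mathbb E_\mu\ell=1$. Give each $z\in\mathcal C_k$ the weight $W_z=\ell(z)/(NM_k)$. With $\theta=N\eta/8$, define
$$\chi(x)=\ell(x)\Big(1+\frac1N\sum_k\mathbf 1[\ell(x)\le\theta NM_k]\Big),\qquad m^0(y)=\frac{\mathbb E_\mu[\chi(X)\psi(X,y)]}{\mathbb E_\mu[\chi(X)]} .$$
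This reference answer does not depend on the lists.

The tentative oracle returns $m^q(y)$ if some $W_z>\theta$, and $m^0(y)$ otherwise. On any task where its error exceeds $\eta$, we replace it by $m^q$. The final oracle is thus always $\eta$-accurate.

**Large weights are rare.** Since the sizes $M_k$ double,
$$\Pr[\exists z:W_z>\theta]\le\mathbb E_\mu\sum_{k:\,M_k<\ell/(\theta N)}M_k\le\frac2{\theta N}=\frac{16}{N^2\eta}. \tag{5}$$

**Replacement is rare.** Put $\xi(x)=\psi(x,y)-m^0(y)$, so that $\|\xi\|\le2$. Summing over all list entries, define
$$U(y)=\mathbb E_\mu[\ell\xi]+\sum_zW_z\mathbf 1[W_z\le\theta]\,\xi(z).$$
By the choice of $m^0$, we have $\mathbb EU(y)=\mathbb E_\mu[\chi\xi]=0$. The summands are independent, so
$$\mathbb E\|U(y)\|^2\le4\,\mathbb E_\mu\sum_{k:\,M_k\ge\ell/(\theta N)}\frac{\ell^2}{N^2M_k}\le\frac{8\theta}N=\eta .$$

Let $Z=K_q(y)/K_\mu(y)\ge1/2$. When no weight exceeds $\theta$, we have $2Z(m^q-m^0)=U$. Then $Z\|m^q-m^0\|^2$ is at most $\|U\|^2/2$, and it is also at most $\|U\|$. The error of the tentative oracle on this task is therefore at most
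$$H=\int\min\big\{\tfrac12\|U(y)\|^2,\ \|U(y)\|\big\}\,K_\mu(y)\,dy,\qquad\text{where }\mathbb EH\le\eta/2 .$$

The minimum is a 2-Lipschitz function of $U$, and $\int W_zK_\mu\,dy=1/(NM_k)$ for $z\in\mathcal C_k$. So changing one entry of $\mathcal C_k$ changes $H$ by at most $8/(NM_k)$. The Efron–Stein inequality gives $\mathrm{Var}(H)\le64\cdot2^{-N}/N^2$. By Chebyshev's inequality, $\Pr[H>\eta]\le Cn^22^{-N}$.

Together with (5), this shows that a fixed query differs from $m^0$ with probability at most $C/(n^2\eta)$. Lemma 4.3 completes the proof. ∎

## 5 $\widetilde\Omega(\sqrt d)$ lower bounds for every encoding

**Theorem 5.1.** *Let $\eta\in(0,1)$, and let $Q$ be the worst-case number of queries of an $(\eta,1/3)$-correct sampler.*

**(a)** *For time-conditioned Gaussian diffusion on any $\Delta$-separated embedding, in any dimension,*
$$Q\ge c\sqrt{n/\Lambda},\qquad\Lambda=\log(n\Delta/\eta).$$

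**(b)** *For masked diffusion on any encoding $\mathsf{enc}:\mathcal X\to[S]^D$,*
$$Q\ge c\sqrt{n/\Lambda^3},\qquad\Lambda=\log(nDS/\eta).$$

**(c)** *For the scheme of all blind Gaussian tasks on any $\Delta$-separated embedding whose image spans $D$ dimensions,*
$$Q\ge\frac{cn}{\sqrt{(n+D)\Lambda}},\qquad\Lambda=\log(n\Delta/\eta).$$

A tokenwise embedding maps the $2^d$ sequences over two letters into a subspace of dimension at most $2d$. Part (c), applied to these sequences, gives the remaining lower bound in Theorem 1.3.

Each bound is of order $n/w$ for a window width $w$. We may assume that $w/n$ is below a small absolute constant, since otherwise the claim follows from $Q\ge1$. In particular, $\Lambda/n$ is small. Throughout, $\delta=\eta/(20n)$.

Sections 5.1 and 5.2 reduce the theorem to a concentration estimate. Sections 5.3–5.5 prove that estimate in the three cases.

### 5.1 Narrow windows force many queries

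Define the information density $\imath^\mu_t(x,y)=\log\big(K_t(y\mid x)/K_{t,\mu}(y)\big)$.

**Proposition 5.2.** *Let $\mu$ be uniform on a set of at least $e^{n/2}$ sequences, and let $w\ge2\log(n/\eta)$. Suppose that for each task $t$ there is a function $J_t$ with*
$$\Pr_{X\sim\mu,\ Y\sim K_t(\cdot\mid X)}\big[\,|\imath_t^\mu(X,Y)-J_t(Y)|>w\,\big]\le\eta/n .$$
*Then every $(\eta,1/3)$-correct sampler needs $cn/w$ queries.*

*Proof.* Choose $j$ uniformly from $\{1,\dots,\lfloor n/2\rfloor\}$ and put $M=2^j$. Let $q$ be the empirical measure of a list $\mathcal C$ of $M$ independent draws from $\mu$. A fixed point lies in $\mathcal C$ with probability at most $(2/e)^{n/2}\le1/20$. The reference oracle is $m^\mu$.

Fix a task and write $\ell=e^{\imath^\mu}$. The tentative oracle returns $m^\mu(y)$ in the following two cases, and $m^q(y)$ otherwise:

- *High noise:* $J(y)<\log M-2w$.
- *Low noise:* $J(y)>\log M+2w$, and $\ell(z,y)\le Me^w$ for all $z\in\mathcal C$.

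We bound its expected error for fixed $M$. Averaged over $\mathcal C$, a sample from $q$ has law $\mu$. The low-noise case forces $\imath^\mu(X,Y)<J(Y)-w$, so it contributes at most $4\eta/n$.

For the high-noise case put $\xi=\psi-m^\mu$, so that $\|\xi\|\le2$ and $\mathbb E_\mu[\ell\xi]=0$. Since $\|m^q-m^\mu\|\le2$, its contribution is at most
$$2\int_{J(y)<\log M-2w}\mathbb E_{\mathcal C}\Big\|\frac1M\sum_{z\in\mathcal C}\ell(z,y)\xi(z,y)\Big\|\,K_\mu(y)\,dy .$$
Split each summand according to whether $\ell\le Me^{-w}$, and center both parts. By its variance, the average of the small parts has expected norm at most $2e^{-w/2}\le2\eta/n$. The average of the large parts has expected norm at most $4\,\mathbb E_\mu[\ell\,\mathbf 1\{\ell>Me^{-w}\}]$. This integrates to at most $4\eta/n$, because in this region $\ell>Me^{-w}$ forces $\imath^\mu>J+w$.

The total expected error is thus at most $16\eta/n$. As before, we replace the tentative oracle by $m^q$ on any task where its error exceeds $\eta$. For a fixed task, this has probability at most $16/n$.

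Without replacement, a fixed query differs from $m^\mu$ only if $|J(y)-\log M|\le2w$ or some $\ell(z,y)>Me^w$. The first event has probability at most $Cw/n$ over $j$. The second has probability at most $e^{-w}$, by Markov's inequality and a union bound. Apply Lemma 4.3. ∎

### 5.2 Aligning the windows

Under an arbitrary encoding, different sequences may reveal information at very different noise levels. We pass to a subset on which they behave alike. Monotonicity makes this cheap.

**Lemma 5.3.** *Let the tasks be totally ordered, and let $\mu_0$ be uniform on $B\subseteq\mathcal X$. Suppose that at least half of the points $x\in B$, called good, have a nondecreasing function $J_x:\mathcal T\to[0,n]$ with*
$$\Pr_{Y\sim K_t(\cdot\mid x)}\big[\,|\imath^{\mu_0}_t(x,Y)-J_x(t)|>w\,\big]\le\delta\qquad\text{for all }t.$$
*Suppose there is a grid of $N$ tasks such that each $t$ has a grid task $t'$ with $|J_x(t)-J_x(t')|\le1$ for all good $x$. Assume $w\ge\max\{2,\log(1/\delta),\sqrt{n\log(N+1)}\}$.*

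*Then there are a set $A\subseteq B$ with $|A|\ge e^{-2w}|B|$ and a good point $x_0$ such that, for $\mu$ uniform on $A$ and every $t$,*
$$\Pr_{X\sim\mu,\ Y\sim K_t(\cdot\mid X)}\big[\,|\imath_t^\mu(X,Y)-J_{x_0}(t)|>5w\,\big]\le2\delta .$$

*Proof.* Classify the good points by the restriction of $\lfloor J_x/w\rfloor$ to the grid. This function is determined by where it first reaches each of at most $n/w$ positive levels. So there are at most $(N+1)^{n/w}\le e^w$ classes.

Let $A$ be the largest class and pick $x_0\in A$. Then $|A|\ge e^{-2w}|B|$, and $|J_x-J_{x_0}|\le w+2\le2w$ for all $x\in A$.

Finally, $\imath^{\mu_0}_t-\imath_t^\mu=\log(K_{t,\mu}/K_{t,\mu_0})$. This is always at most $\log(|B|/|A|)\le2w$. Under $K_{t,\mu}$, it is below $-w$ with probability at most $e^{-w}\le\delta$. ∎

### 5.3 Time-conditioned Gaussian diffusion

**Lemma 5.4.** *Let $\phi$ be $\Delta$-separated, and suppose $\|\phi\|\le r\le1$ on $B\subseteq\mathcal X$. Let $w=C\sqrt{n\Lambda}$. There are a set $A\subseteq B$ with $|A|\ge e^{-w}|B|$ and a function $J:[0,\infty)\to[0,\log|B|]$ such that:*

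1. *$J$ is $Cr\sqrt n$-Lipschitz, and $J(\lambda)\ge\log|B|-1$ for $\lambda\ge\Delta\sqrt{8n}$.*
2. *For $\mu$ uniform on $A$ and every $\lambda\ge0$, we have $\Pr[\,|\imath^\mu_\lambda(X,Y)-J(\lambda)|>w\,]\le2\delta$.*

*Proof.* Let $\mu_0$ be uniform on $B$, and fix $x\in B$. Define $J_x(\lambda)=\mathsf{KL}(K_\lambda(\cdot\mid x)\,\|\,K_{\lambda,\mu_0})$. It lies in $[0,\log|B|]$ and is nondecreasing by data processing. With $v_{x'}=\lambda(\phi(x')-\phi(x))$, put
$$f(G)=-\imath_\lambda^{\mu_0}(x,\lambda\phi(x)+G)=\log\mathbb E_{x'\sim\mu_0}e^{\langle v_{x'},G\rangle-\|v_{x'}\|^2/2}.$$
Then $\mathbb Ef=-J_x(\lambda)$, and the term $x'=x$ shows that $f\ge-n$.

Let $\pi$ be the posterior law of $x'$, and define
$$\rho^2=\mathbb E_\pi\|v_{x'}\|^2,\qquad\zeta=\max_{x'\ne x}\frac{|\langle\phi(x')-\phi(x),G\rangle|}{\|\phi(x')-\phi(x)\|}.$$
We have
$$\zeta\rho-\rho^2/2\ \ge\ \mathbb E_\pi\big[\langle v,G\rangle-\|v\|^2/2\big]=f+\mathsf{KL}(\pi\|\mu_0)\ \ge\ -n .$$
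Hence $\rho\le2\zeta+\sqrt{2n}$. Since $\zeta$ is a maximum of at most $e^n$ absolute values of standard normals, $\|\zeta\|_{L^p}\le C\sqrt n$ for $p\le n$.

Now $\|\nabla f\|=\|\mathbb E_\pi v\|\le\rho$. Apply Fact 2.4 with $p=\log(1/\delta)$, followed by Markov's inequality. This gives $|f-\mathbb Ef|\le C\sqrt{n\Lambda}$ except with probability $\delta$.

Next, since $\rho\le2r\lambda$,
$$|\partial_\lambda f|=\lambda^{-1}\big|\mathbb E_\pi[\langle v,G\rangle-\|v\|^2]\big|\le2r(\zeta+\rho).$$
So $J_x$ is $Cr\sqrt n$-Lipschitz. For $\lambda\ge\Delta\sqrt{8n}$, the inequality $\log(1+\sum_ia_i)\le\sum_i\sqrt{a_i}$ gives
$$\log|B|-J_x(\lambda)\le\sum_{x'\ne x}e^{-\|v_{x'}\|^2/8}\le1 .$$
Thus Lemma 5.3 applies with a grid of $Cn\Delta$ values of $\lambda$. Take $J=J_{x_0}$ and enlarge $C$. ∎

*Proof of Theorem 5.1(a).* Apply Lemma 5.4 with $B=\mathcal X$, and then Proposition 5.2. ∎

### 5.4 Masked diffusion

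*Proof of Theorem 5.1(b).* Let $\mu_0$ be uniform on $\mathcal X$, and write $\bar x=\mathsf{enc}(x)$. When the set $I$ is revealed, the information density is
$$\imath(x,I)=-\log\mu_0\{x':\bar x'_I=\bar x_I\}\in[0,n].$$
Its mean $J_x(k)$ over sets of size $k$ is nondecreasing in $k$. We show that it concentrates for most $x$. The cases $k=0$ and $k=D$ are deterministic.

For $0<k<D$, choose $\tau$ with $1-e^{-\tau}=k/D$. Let $\omega_i\sim\mathrm{Poi}(\tau)$ be independent, and let $I=\{i:\omega_i\ge1\}$. Put $b=\log(eSD)$ and $\delta'=\delta/(6(D+1)^2)$. We compare $\imath$ with the softened quantity
$$f_x(\omega)=-\log\sum_{x':\ \tau d_H(\bar x,\bar x')\le2n}\mu_0(x')\exp\Big(-b\sum_{i:\ \bar x'_i\ne\bar x_i}\omega_i\Big)\in[0,n].$$

**Softening changes little.** An omitted $x'$ agrees with $x$ on $I$ with probability at most $e^{-2n}$. So $f_x\le\imath(x,I)$ except with probability $e^{-n}\le\delta'$. In the other direction, for fixed $\omega$,
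$$\mathbb E_{x\sim\mu_0}e^{\imath(x,I)-f_x(\omega)}\le\sum_{x'}\mu_0(x')\sum_{y\in[S]^I}e^{-b\,d_H(y,\bar x'_I)}\le(1+Se^{-b})^D\le e .$$
Thus $\imath(x,I)\le f_x+1+\log(1/\delta')$ except with probability $\delta'$ over $(x,\omega)$.

**The softened quantity concentrates.** Let $\pi$ be the law on $x'$ proportional to the summands in $f_x$, and let $\pi_i=\pi\{\bar x'_i\ne\bar x_i\}$. Jensen's inequality gives $0\le\nabla_if_x\le b\pi_i$. Consequently,
$$\tau\sum_i(\nabla_if_x)^2\le b^2\tau\,\mathbb E_\pi d_H(\bar x,\bar x')\le2b^2n .$$
By Fact 2.5, $|f_x-\mathbb Ef_x|\le Cb\sqrt{n\log(1/\delta')}$ except with probability $\delta'$.

**Conclusion.** We have shown that $|\imath(x,I)-\mathbb Ef_x|\le C\sqrt{n\Lambda^3}$ except with probability $3\delta'$ over $(x,\omega)$. Condition on $|I|=k$, an event of probability at least $1/(D+1)$. By Markov's inequality and a union bound over $k$, at least half of the points $x$ have failure probability at most $\delta$ for every $k$.

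For these points, $|J_x(k)-\mathbb Ef_x|\le C\sqrt{n\Lambda^3}+n\delta$. So Lemma 5.3 applies with $N=D+1$ and $w=C\sqrt{n\Lambda^3}$. Proposition 5.2 finishes the proof. ∎

### 5.5 Blind Gaussian diffusion in low dimension

In low dimension, many sequences share a common component, and that component reveals the noise level.

*Proof of Theorem 5.1(c).* Information densities depend only on the projection of $Y$ onto the span of the embedding, so we work in $\mathbb R^D$. Let $w=C\sqrt{(n+D)\Lambda}$ and $\lambda_*=n^2\Delta^2$. Since $w\le n$, we have $D\le n^2$.

**A common component.** Let $g\sim N(0,I_D)$. Each $x$ satisfies $\langle g,\phi(x)\rangle\ge\frac12\sqrt n\,\|\phi(x)\|$ with probability at least $e^{-n/7}$. Also $\|g\|\le2\sqrt{n+D}$ except with probability $e^{-n}$. Hence there is a unit vector $u$ for which at least $e^{5n/6}+1$ sequences satisfy
$$\langle u,\phi(x)\rangle\ge\theta\|\phi(x)\|,\qquad\theta=\tfrac14\sqrt{n/(n+D)} .$$
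At most one of them has norm below $1/(2\Delta)$, and we discard it.

Cover $[\theta/(2\Delta),1]$ by $e^{C\Lambda}$ intervals of the form $[a,a(1+1/\lambda_*)]$. For one of them, $\langle u,\phi(x)\rangle$ lies in the interval for all $x$ in a set $B$ of at least $e^{3n/4}$ of the remaining sequences. On $B$ we have $\|\phi\|\le r:=\min\{1,2a/\theta\}$. Take $A$, $\mu$, and $J$ from Lemma 5.4.

**Estimating the noise level.** Fix a blind task, in which $\lambda$ has law $\nu$, and let $X\sim\mu$. Define $\widehat\lambda=\max\{0,\langle u,Y\rangle/a\}$. Except with probability $\delta$, we have $\|G\|\le Cn$ and
$$|\widehat\lambda-\lambda|\le\lambda/\lambda_*+C\sqrt\Lambda/a .$$
On this event there are two cases.

- If $\lambda\le\lambda_*$, the Lipschitz bound gives $|J(\widehat\lambda)-J(\lambda)|\le C\sqrt{n\Lambda}/\theta\le w$.
- If $\lambda>\lambda_*$, then $\widehat\lambda\ge\lambda/2$, because $a\ge c/(\Delta\sqrt n)$. So $|J(\widehat\lambda)-J(\lambda)|\le1$. Moreover, $\|Y/\widehat\lambda-\phi(X)\|\le Cn/(a\lambda_*)<1/(2\Delta)$, so the codeword nearest to $Y/\widehat\lambda$ is $\phi(X)$.

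**Comparing information densities.** We use the following consequence of Markov's inequality. For any joint law of $(X,Y)$ and any conditional distribution $\varrho(x\mid y)$,
$$\Pr\big[\varrho(X\mid Y)>\delta^{-1}\Pr(X\mid Y)\big]\le\delta. \tag{6}$$
Apply (6) conditionally on $\lambda$, with $\varrho$ the blind posterior. Together with Lemma 5.4, this gives
$$\imath^\mu_\nu\le\imath^\mu_\lambda+\log(1/\delta)\le J(\lambda)+2w$$
except with probability $3\delta$.

For the reverse inequality, let $\varrho$ be the average of the following $N\le e^{C\Lambda}$ conditional distributions: the time-conditioned posteriors on a grid of spacing $\delta$ in $[0,\lambda_*]$, and the point mass at the codeword nearest to $Y/\widehat\lambda$ (chosen arbitrarily if $\widehat\lambda=0$).

- If $\lambda\le\lambda_*$, let $\lambda'$ be the nearest grid point. The laws of $(X,Y)$ at $\lambda$ and $\lambda'$ are within $\delta$ in total variation. So $\imath^\mu_{\lambda'}(X,Y)\ge J(\lambda)-2w$ except with probability $3\delta$.
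- If $\lambda>\lambda_*$, the point mass is at $X$ except with probability $\delta$, and $\log(1/\mu(X))=\log|A|\ge J(\lambda)-w$.

In both cases, $\varrho(X\mid Y)/\mu(X)\ge e^{J(\lambda)-2w}/N$ except with probability $3\delta$. By (6), $\imath^\mu_\nu\ge J(\lambda)-3w$ except with probability $4\delta$.

Altogether, $|\imath^\mu_\nu(X,Y)-J(\widehat\lambda)|\le4w$ except with probability $8\delta\le\eta/n$. Since $\widehat\lambda$ is a function of $Y$, Proposition 5.2 applies. ∎

## 6 Outlook

In the denoiser query model, the best corruption process samples every distribution in one forward pass, and the only universal cost is the term $n^2\eta$ due to denoising error. The search for a critical window is forced on a sampler only by particular choices of corruption, which include all the standard ones.

The main limitation is computational. Denoising a coded sequence includes decoding the code near capacity, which may be much harder than tokenwise denoising even when $q$ is simple. Our results show that query complexity alone cannot rule out one-step generation. It remains open how many passes are needed when the denoiser must also be efficiently computable on a given class of distributions.

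Two quantitative gaps also remain. The embedding dimension needed for one-step Gaussian sampling lies between $\widetilde\Omega(n^2)$ and $O(n^3)$. We also do not know whether any deterministic encoding lets masked diffusion attain the $\widetilde\Omega(\sqrt d)$ bound.
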